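# On the well-posedness of dynamical flow networks with discontinuous feedback: overlapping phases and piecewise analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider point-queue flow networks in which a feedback controller limits the outflow of each cell. Como and Nilsson proved existence and uniqueness of solutions for Lipschitz controllers and a constant out-connected routing matrix. They conjectured the same for Generalized Proportional Allocation (GPA) with overlapping phases, which is discontinuous in general. We prove this conjecture for all topologies, phases and initial states, provided the inflows and the out-connected routing matrix are piecewise analytic in time, for instance constant. For bounded measurable inflows, we show that uniqueness can fail. We also treat arbitrary measurable routing, without connectivity assumptions. There we prove existence for upper semicontinuous controllers with compact convex values and, under a one-sided Lipschitz condition, uniqueness and robustness of the state trajectory.

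## 1. Introduction

Dynamical flow networks describe the exchange of mass among finitely many cells. They serve as models of signalized road networks and as fluid limits of queueing systems. A controller may offer an empty cell more service than it can use, so the dynamics form a differential inclusion. Como and Nilsson [6, Theorem 3.1] showed that this inclusion has a unique solution if the controller is Lipschitz, the inflow is bounded and measurable, and the routing matrix is constant and out-connected. They left discontinuous controllers, time-varying routing, and robustness to the routing as open problems.

The Lipschitz assumption excludes an important part of the motivating application. The GPA controller [10] divides time among phases, which are sets of cells that can be served together. It is Lipschitz when the phases are disjoint. When they overlap, it can be discontinuous and set-valued on the boundary of the state space. Nilsson and Como conjectured that solutions still exist and are unique [10, footnote 1].

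In this paper we extend the theorem of [6] in each of the three directions. Our main contribution is uniqueness for proportional controllers over arbitrary polyhedral service regions, including GPA, when the data are piecewise analytic and the routing is out-connected. No condition is placed on the load or the initial state. An example shows that measurability of the inflow would not suffice. For the proof, we construct a formal solution in generalized power series and convert it into a non-oscillating solution, using a theorem of Aschenbrenner, van den Dries and van der Hoeven [1]. A relative entropy estimate then shows that every solution coincides with this one.

For Lipschitz coefficients, the closest related result is that of Ramasubramanian [12]. It allows time- and state-dependent reflection under a uniform spectral radius condition, which we do not need. Our estimate for Lipschitz controllers adapts the $\ell_1$ contraction principle of [5]. Proportionally fair fluid models were studied by Kelly and Williams [8] and, with routing, by Massoulié [9]. Both papers explicitly refrain from asserting uniqueness. Our entropy is a time-dependent version of the Lyapunov function of [9], which is related to those of [3, 10]. The strategy of building one well-behaved solution from analytic data and comparing all others with it comes from Ballard's work on unilateral mechanics [2].

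### 1.1. Notation

Inequalities, products $pz$, square roots and logarithms of vectors are taken entrywise. We write $\mathbf 1$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. We set $0\log0=0$ and $h(a|b)=a\log(a/b)-a+b$, with $h(0|b)=b$. For $a,b\ge0$,
$$h(a|b)\ge(\sqrt a-\sqrt b)^2,\qquad |a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2.\tag{1.1}$$
Asymptotic notation refers to $t\downarrow0$ outside a null set. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. We write $f=O^*(t^\beta)$ if $f=O(t^{\beta-\eta})$ for every $\eta>0$. The positive constants $C$ and $\varepsilon$ may change from line to line.

## 2. Model

Let $\mathcal E$ be a finite set of cells and $\mathcal X=\mathbb R_+^{\mathcal E}$. Cell $i$ has volume $x_i$, exogenous inflow $\lambda_i\ge0$ and outflow $z_i$. A fraction $R_{ij}(t)\ge0$ of this outflow goes to cell $j$, and $R(t)\mathbf 1\le\mathbf 1$. The matrix $R(t)$ is *out-connected* if from every cell one can reach, along its positive entries, a cell whose row sum is less than one. Equivalently, its spectral radius is less than one.

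A controller is a set-valued map $Z$ from $\mathcal X$ to $\mathbb R_+^{\mathcal E}$. It is *admissible* if it has nonempty convex values and a closed graph, and is bounded on bounded sets. The dynamics are
$$\dot x=\lambda-(I-R^T)z,\tag{2.1}$$
$$x\ge0,\qquad 0\le z\le\zeta,\qquad x^T(\zeta-z)=0,\qquad \zeta\in Z(x).\tag{2.2}$$
A *solution* is a pair $(x,z)$, with $x$ locally absolutely continuous and $z$ measurable, that satisfies (2.1)–(2.2) almost everywhere for some measurable $\zeta$. Outflows that agree almost everywhere are identified.

To define proportional controllers, let $\mathcal I=\mathcal E\cup\mathcal N$, where $\mathcal N$ is a finite, possibly empty, set of additional indices. Extend the state by constants $x_k=\xi_k>0$ for $k\in\mathcal N$. Given a nonnegative matrix $B$ without zero columns, put
$$\mathcal S=\{z\in\mathbb R_+^{\mathcal I}:Bz\le\mathbf 1\},\qquad F(x)=\max_{z\in\mathcal S}\sum_{i\in\mathcal I}x_i\log z_i.\tag{2.3}$$
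Every down-closed polytope in $\mathbb R_+^{\mathcal I}$ with nonempty interior has this form. An admissible controller is *proportional* if, for some fixed $B$ and $\xi$, every element of $Z(x)$ is the $\mathcal E$-part of a maximizer in (2.3).

A function of time is *piecewise analytic* if, for every $t_0\ge0$, it agrees on some interval $[t_0,t_0+\varepsilon)$ with a function analytic at $t_0$.

**Example 2.1 (GPA).** Partition the cells into junctions $k\in\mathcal N$. Let $P$ be the binary cell–phase incidence matrix. Each phase belongs to one junction, and each cell belongs to at least one phase. Given capacities $c_i>0$, GPA offers $\zeta=\operatorname{diag}(c)P\nu$, where the time fractions $\nu\ge0$ maximize
$$\sum_{i\in\mathcal E}x_i\log\big(c_i(P\nu)_i\big)+\sum_{k\in\mathcal N}\xi_k\log\big(1-\mathbf 1^T\nu^{(k)}\big).$$
Here $\nu^{(k)}$ collects the phases of junction $k$. The objective is concave in $\nu$, jointly upper semicontinuous, and continuous in $x$ for interior $\nu$. Hence the controller is admissible. It is proportional, with
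$$\mathcal S=\{z\ge0:\ \exists\,\nu\ge0,\ \ z_{\mathcal E}\le\operatorname{diag}(c)P\nu,\ \ z_k+\mathbf 1^T\nu^{(k)}\le1\text{ for }k\in\mathcal N\}.$$

**Example 2.2 (bandwidth sharing).** Take $\mathcal N=\emptyset$ and let $Z(x)$ be the set of all maximizers in (2.3). After the service rates are absorbed into $\mathcal S$, this covers the unweighted proportionally fair fluid model of [8]. It also covers the fluid limits of [9] when the capacity region is polyhedral.

**Example 2.3 (non-uniqueness for a measurable inflow).** We construct a single GPA junction, with $R=0$, that has two solutions from the same initial state.

First let $z(x)$ maximize $\sum_i x_i\log z_i$ over $\mathcal S_0=\{z\in\mathbb R^3_+:z_1+z_2/2+z_3^2\le1\}$, for $x$ with positive entries. Then $z_3^2=x_3/(2x_1+2x_2+x_3)$, and the outer normal at $z(x)$ is $(1,\frac12,2z_3)$. Put $W=x_1+x_2/2$ and $u=x_3/W$. The pair $(u,z_3)$ gives local coordinates on the set of rays, and
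$$dW+2z_3\,dx_3=W(1+2uz_3)(d\log W+\omega),\qquad \omega=\frac{2z_3\,du}{1+2uz_3}.$$
The form $\omega$ is not closed, so some smooth $1$-periodic loop of rays has $\oint\omega=-2\gamma<0$. Lift it to a curve $\bar x(s)$ by requiring $d\log W=-\omega-\gamma\,ds$. Then $\bar x(s+1)=e^\gamma\bar x(s)$, and $d\bar x/ds$ points strictly into $\mathcal S_0$ at $z(\bar x)$.

Use the time variable $t=\varepsilon^{-1}\int_{-\infty}^sW$. Then $\bar x$ is Lipschitz in $t$ and starts at $0$. By periodicity, for small $\varepsilon$ the inflow $\bar\lambda=z(\bar x)+d\bar x/dt$ stays in a compact subset of the interior of $\mathcal S_0$. The maximizer depends continuously on the ray and on the feasible set. The same therefore holds, with $\bar\lambda$ redefined accordingly, for a sufficiently close down-closed polytope $\mathcal S_1\subset[0,2]^3$ with vertices in $m^{-1}\mathbb Z^3$.

Now take three groups of $2m$ cells of capacity $2/m$, one further cell $b$, and $\xi=1$. A phase consists of $b$ together with any set of cells whose three group counts lie in $m\mathcal S_1$. Spread $\bar\lambda$ evenly within the groups. Put $\lambda_b=c_b/2-\mathbf 1^Td\bar x/dt$, with $c_b$ large enough that $\lambda_b\ge0$. At total volume $X$, GPA serves for a fraction $X/(X+1)$ of the time. For small $t$ there are two solutions.

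- The volumes $\bar x$ are spread evenly within the groups, and $x_b=1-\mathbf 1^T\bar x$. Then $X=1$, and by symmetry the group outflows are the maximizer over $\mathcal S_1$.
- The groups stay empty, and $\dot x_b=\lambda_b-c_bx_b/(x_b+1)$ with $x_b(0)=1$. Every division of the service time is then optimal. The groups can thus be offered any point of $\frac{2x_b}{x_b+1}\mathcal S_1$, and this set contains $\bar\lambda(t)$ for small $t$.

## 3. Existence and Uniqueness

**Theorem 3.1.** *Let $Z$ be admissible, $\lambda$ bounded and measurable, $R$ measurable, and $x(0)\in\mathcal X$.*

**(i)** *The system (2.1)–(2.2) has a solution on $[0,\infty)$.*

**(ii)** *Suppose that, for all $x,x'\in\mathcal X$, $\zeta\in Z(x)$ and $\zeta'\in Z(x')$,*
$$\sum_{i:\,x_i>x_i'}[\zeta_i'-\zeta_i]_+\le \ell\,\|x-x'\|_1.\tag{3.1}$$
*Then solutions $(x,z)$ and $(x',z')$ with data $(\lambda,R)$ and $(\lambda',R')$ satisfy*
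$$\|x(t)-x'(t)\|_1\le e^{4\ell t}\Big(\|x(0)-x'(0)\|_1+\int_0^t\|\lambda-\lambda'+(R-R')^Tz'\|_1\Big).\tag{3.2}$$
*In particular $x$ is unique. So is $z$ if $R(t)$ is out-connected for almost every $t$.*

**(iii)** *Suppose that $Z$ is proportional, $\lambda$ and $R$ are piecewise analytic, and $R(t)$ is out-connected for every $t$. Then the solution is unique.*

Lipschitz controllers satisfy (3.1), so (i) and (ii) contain the theorem of [6]. Part (iii) applies to Examples 2.1 and 2.2, and most of this section is devoted to it.

Until the final proof, we assume the hypotheses of (iii), fix a solution $(x,z)$, and work near $t=0$. Since $\mathcal S$ is down-closed, $z(t)$ extends to a maximizer in (2.3). The optimality conditions give multipliers $\pi(t)$, which we choose measurable, such that
$$z\in\mathcal S,\qquad\pi\ge0,\qquad\pi^T(\mathbf 1-Bz)=0,\qquad p=B^T\pi,\qquad x=pz.\tag{3.3}$$
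As $\mathbf 1^T\pi=\mathbf 1^Tx$, both $\pi$ and $p$ are bounded. Any two tuples satisfying (3.3) obey
$$(p-p')^T(z-z')=\pi^T(\mathbf 1-Bz')+\pi'^T(\mathbf 1-Bz)\ge0.\tag{3.4}$$

Let $\varrho=(I-R(0))^{-1}\mathbf 1$, so that $\varrho-R(t)\varrho\ge\frac12\mathbf 1$ for small $t$. If $Q$ is a set of initially empty cells, differentiating $\sum_{i\in Q}\varrho_ix_i$ gives
$$\sum_{i\in Q}\Big(x_i(t)+\int_0^tz_i\Big)\lesssim\int_0^t\sum_{i\in Q}\Big(\lambda_i+\sum_{j\notin Q}R_{ji}z_j\Big).\tag{3.5}$$
This holds for every nonnegative solution of (2.1).

**Lemma 3.2.** *In any real closed field, nonnegative vectors with $(P-P')^T(z-z')\ge0$ satisfy*
$$\big\|(\sqrt P+\sqrt{P'})(\sqrt z-\sqrt{z'})\big\|\le2\big\|\sqrt{Pz}-\sqrt{P'z'}\big\|.$$

*Proof.* Put $u=\sqrt{Pz}-\sqrt{P'z'}$ and $v=\sqrt{Pz'}-\sqrt{P'z}$. Then $\|u\|^2-\|v\|^2=(P-P')^T(z-z')\ge0$, and the left-hand side is $\|u-v\|$. ∎

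### 3.1. A reference solution

Let $\mathbb K$ be the Hahn field of formal series $\sum_{a\in\mathbb Q}c_at^a$ with real coefficients and well-ordered support. It is ordered by the sign of the leading coefficient. It is real closed and spherically complete, that is, every chain of valuation balls has a common point.

Write $\operatorname{ord}f$ for the least exponent of $f$. In $\mathbb K$, the notation $f\lesssim g$ means $\operatorname{ord}f\ge\operatorname{ord}g$, and $f=o(g)$ means $\operatorname{ord}f>\operatorname{ord}g$. For $f\lesssim1$, let $\operatorname{st}f$ be its constant term. Derivatives and integrals are taken termwise, so that
$$\textstyle\int f=tf/\kappa+o(t^\kappa)\qquad\text{if }f\lesssim1,\ \kappa>0\text{ and }tf\lesssim t^\kappa.\tag{3.6}$$
We identify $\lambda$ and $R$ with their Taylor series. We seek $y,w,q$, with $y_{\mathcal N}=\xi$, such that
$$\begin{gathered}\dot y_{\mathcal E}=\lambda-(I-R^T)w_{\mathcal E},\qquad y-x(0)=O(t),\\ w\in\mathcal S,\quad q\ge0,\quad q^T(\mathbf 1-Bw)=0,\quad y=(B^Tq)w.\end{gathered}\tag{3.7}$$

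**Lemma 3.3.** *The system (3.7) has a solution in $\mathbb K$.*

*Proof.* **Step 1: a nonexpansive map.** Let $\tau=2t$. For every $A\in\mathbb K_+^{\mathcal E}$ there are $z\in\mathcal S$ and $\pi\ge0$ such that $\pi^T(\mathbf 1-Bz)=0$ and
$$A_i=(\tau+(B^T\pi)_i)z_i\quad(i\in\mathcal E),\qquad\xi_k=(B^T\pi)_kz_k\quad(k\in\mathcal N).$$
Over $\mathbb R$, for any $\tau>0$, these are the optimality conditions for maximizing $\sum_{\mathcal E}(A_i\log z_i-\tau z_i)+\sum_{\mathcal N}\xi_k\log z_k$ over $\mathcal S$. Tarski's principle transfers their solvability to $\mathbb K$.

In this proof, $z$ and $z'$ denote the $\mathcal E$-parts associated with $A$ and $A'$. By (3.4) and Lemma 3.2,
$$\|\sqrt{\tau z'}-\sqrt{\tau z}\|\le\|\sqrt{A'}-\sqrt A\|,\qquad\sqrt{A_i}\,\big|\sqrt{z_i'/z_i}-1\big|\le2\|\sqrt{A'}-\sqrt A\|,\tag{3.8}$$
the second when $A_i>0$. In particular $A$ determines $z$. Define
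$$\textstyle\Phi(A)=x_{\mathcal E}(0)+\int\lambda+\int R^Tz+(\tau z-\int z).$$
All four terms are nonnegative, and $\tau z_i-\int z_i\asymp tz_i$. A fixed point of $\Phi$ solves (3.7), with $y_{\mathcal E}=A-\tau z$.

Put $d(A,A')=\operatorname{ord}\|\sqrt A-\sqrt{A'}\|^2$, so that larger $d$ means closer. If $d(A,A')\ge\beta$, then (3.8) gives $t(z_j'-z_j)^2\lesssim t^\beta(z_j+z'_j)$. Hence
$$\big(tR_{ji}(z_j'-z_j)\big)^2+\big(t(z_i'-z_i)\big)^2\lesssim t^\beta\big(\Phi_i(A)+\Phi_i(A')\big).\tag{3.9}$$
Since $(\sqrt a-\sqrt b)^2\asymp(a-b)^2/(a+b)$, it follows that $d(\Phi(A),\Phi(A'))\ge\beta$.

**Step 2: a minimal ball.** We use the minimal-ball argument of ultrametric fixed point theory [11]. Suppose that $\Phi$ has no fixed point. The ball $\{A:d(A,x_{\mathcal E}(0))\ge1\}$ is invariant under $\Phi$. For $A$ in this ball, let
$$\mathcal B_A=\{A':d(A,A')\ge d(A,\Phi(A))\}.$$
By Step 1, $\mathcal B_A$ is invariant, and $A'\in\mathcal B_A$ implies $\mathcal B_{A'}\subseteq\mathcal B_A$. Spherical completeness, in the coordinates $\sqrt A$, and Zorn's lemma give a minimal $\mathcal B_A$. Fix this $A$ and put $\beta=d(A,\Phi(A))\ge1$. We will contradict minimality by finding $A'\in\mathcal B_A$ with $d(A',\Phi(A'))>\beta$.

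Let $\alpha_i=\operatorname{ord}A_i$. Either $x_i(0)>0$ and $\alpha_i=0$, or $x_i(0)=0$ and $\alpha_i\ge1$. Put $V=\{i:\alpha_i<\beta\}$ and $W=\mathcal E\setminus V$. For $a\in\mathbb R^V\times\mathbb R_+^W$, define $A'\in\mathcal B_A$ and $\Psi(a)\in\mathbb R^V\times\mathbb R_+^W$ by
$$\begin{aligned}A_i'&=A_i+a_i\sqrt{A_it^\beta},&\Psi_i(a)&=\operatorname{st}\frac{\Phi_i(A')-A_i}{\sqrt{A_it^\beta}}&&(i\in V),\\ A_i'&=a_it^\beta,&\Psi_i(a)&=\operatorname{st}\big(\Phi_i(A')/t^\beta\big)&&(i\in W).\end{aligned}$$
A fixed point of $\Psi$ gives the required $A'$.

Set $v(a)=\operatorname{st}\big(t^{-\beta/2}(\sqrt{\tau z'}-\sqrt{\tau z})\big)$. By (3.8), $v$ is continuous, $z_j'/z_j=1+o(1)$ for $j\in V$, and
$$\|v(a)\|\le\tfrac12\|a_V\|+\|\sqrt{a_W}\|+C.\tag{3.10}$$

**Step 3: the coordinates in $W$.** The vector $u(a)=\operatorname{st}(\tau z_W'/t^\beta)$ is continuous in $a$, and $0\le u(a)\le a_W$. With $\eta=1/(2\beta)$, formula (3.6) gives
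$$\Psi_W(a)=\text{const}+\big((1-\eta)I+\eta R_{WW}(0)^T\big)u(a).$$
We have $R(0)\varrho\le\theta\varrho$ for some $\theta<1$. Hence, for $C_1$ large, $\varrho_W^Ta_W\le C_1$ implies $\varrho_W^T\Psi_W(a)\le C_1$, whatever $a_V$ is.

**Step 4: the coordinates in $V$.** For $i\in V$ put
$$\kappa_i=\frac{\alpha_i+\beta}2,\qquad\eta_i=\frac1{2\kappa_i}\le1,\qquad T_{ji}=\eta_iR_{ji}+(1-\eta_i)\delta_{ji}.$$
By (3.6) and (3.9),
$$\Phi_i(A')-\Phi_i(A)=\sum_jT_{ji}\tau(z_j'-z_j)+o(t^{\kappa_i}).$$
The terms with $j\in W$ are $O(t^\beta)=o(t^{\kappa_i})$. Therefore $\Psi_V(a)=\text{const}+2\Gamma v_V(a)$, where
$$\Gamma_{ij}=\sqrt{\bar T_{ji}\gamma_{ij}},\qquad\bar T_{ji}=\operatorname{st}T_{ji},\qquad\gamma_{ij}=\operatorname{st}(T_{ji}\tau z_j/A_i)\qquad(i,j\in V).$$

We claim that $\|\Gamma\|<1$. If $\alpha_i=0$, then $\gamma_{ij}=0$ for all $j$. Otherwise let $\sigma_i=\operatorname{st}(\tau z_i/A_i)\le1$. The series $A_i$ and $\Phi_i(A)$ have the same leading term, so (3.6) gives
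$$\operatorname{st}\big(t(\lambda+R^Tz-z)_i/A_i\big)=\alpha_i(1-\sigma_i).$$
Since $\lambda_i\ge0$,
$$\sum_j\gamma_{ij}\le\sigma_i+\frac{\alpha_i}{\kappa_i}(1-\sigma_i)\le1.\tag{3.11}$$
If $\Gamma_{ij}>0$, then $\alpha_i=\operatorname{ord}(\tau z_j)\ge1$. In that case $\eta_i<1$, and $\eta_i$ depends only on $j$. Consequently
$$\sum_{i:\,\gamma_{ij}>0}\bar T_{ji}\le1.\tag{3.12}$$
The Cauchy–Schwarz inequality gives $(\Gamma v)_i^2\le\big(\sum_j\gamma_{ij}\big)\sum_{j:\,\gamma_{ij}>0}\bar T_{ji}v_j^2$. Hence $\|\Gamma\|\le1$.

Suppose that $\|\Gamma v\|=\|v\|$ for some nonzero $v$, which we may take nonnegative, and let $v_j>0$. Then (3.12) is an equality. So row $j$ of $R(0)$ sums to one, and every $i$ with $R_{ji}(0)>0$ lies in $V$ and has $\gamma_{ij}>0$. For such $i$, equality must hold in (3.11), which forces $\sigma_i=1$ and $\gamma_{ii}>0$. Equality in Cauchy–Schwarz then forces $v_i>0$. Thus $R(0)$ routes no mass out of the support of $v$, contrary to out-connectedness. This proves the claim.

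By the claim, (3.10) and Step 3, the continuous map $\Psi$ preserves the set
$$\{a:\|a_V\|\le C_2,\ a_W\ge0,\ \varrho_W^Ta_W\le C_1\}$$
for $C_2$ large. Brouwer's theorem gives the required fixed point. ∎

The formal solution need not converge. To obtain actual functions, we use the following result. A *Hardy field* is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation. The ordered differential field $\mathbb T$ of transseries, in the variable $1/t$, contains $\mathbb K$.

**Transfer theorem** [1, Corollary 7]. *Let $\iota$ be an ordered differential field embedding of a Hardy field $\mathcal H$ into $\mathbb T$. A finite system of equations and inequalities between differential polynomials over $\mathcal H$ has a solution in some Hardy field extension of $\mathcal H$ if and only if its image under $\iota$ has a solution in $\mathbb T$.*

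Call a $C^1$ function $f$ of small $t>0$ *regular* if either $f\equiv0$, or $f>0$ and $t\dot f/f=a+O(t^\varepsilon)$ for some $a\ge0$. In the second case $f\asymp t^a$. Nonnegative analytic functions are regular, and so are sums and products of regular functions.

**Lemma 3.4.** *For small $t>0$, the system (3.7) has a solution for which all entries of $y$, $w$, $q$ and $\mathbf 1-Bw$ are regular.*

*Proof.* In the formal solution, each such entry $f$ is nonnegative and satisfies $f\lesssim1$. Hence either $f=0$, or $f>0$ and $(t\dot f-af)^N\le tf^N$, where $a=\operatorname{ord}f\ge0$ and $N$ is a large even integer. Add these conditions to (3.7), and write the initial condition as $-Ct\le y_i-x_i(0)\le Ct$.

Let $\mathcal H$ consist of the real germs that are meromorphic at $t=0$, viewed as functions of $1/t$, and let $\iota$ be Laurent expansion. The change of variable turns our conditions into a finite differential polynomial system over $\mathcal H$. The transfer theorem applies. ∎

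### 3.2. Comparison with the reference solution

Fix the solution of Lemma 3.4 and put $r=B^Tq$. The cells with $w_i\equiv0$ are initially empty, have $\lambda_i\equiv0$, and have $R_{ji}\equiv0$ whenever $w_j\not\equiv0$. By (3.5), $x$ and $z$ vanish on them too. We delete these cells and the corresponding columns of $B$, and assume from now on that all $w_i>0$.

For $i\in\mathcal I$, define exponents by
$$w_i\asymp t^{n_i},\qquad A_i:=y_i+tw_i\asymp t^{\alpha_i},\qquad e_i=n_i-\alpha_i/2.$$
Call $i$ *fast* if $\alpha_i=n_i+1$ and *slow* if $\alpha_i<n_i+1$. A fast index is an initially empty cell. A slow index has $y_i\asymp A_i$. Put
$$U_i=\frac{z_i}{w_i},\quad\Delta z=z-w,\quad\Delta p=p-r,\quad\hat p_i=t^{e_i}\Delta p_i,\quad\hat z_i=t^{-e_i}\Delta z_i.$$
Then $|\hat z_i|\asymp\sqrt{A_i}\,|U_i-1|$ and $|\hat p_i|\asymp w_i|\Delta p_i|/\sqrt{A_i}$.

Represent the environment by a symbol $o$, with $U_o=1$. The reference flows are $f_{oi}=\lambda_i$, $f_{ji}=R_{ji}w_j$ and $f_{jo}=(1-\sum_iR_{ji})w_j$. The flows of the solution $(x,z)$ are $f_{ji}U_j$, and its total inflow to cell $i$ is $a_i=\sum_jf_{ji}U_j$. By regularity,
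$$\sum_jf_{ji}=\dot y_i+w_i\lesssim A_i/t,\qquad\int_0^t\Big(w_i+\sum_jf_{ji}\Big)\lesssim A_i\qquad(i\in\mathcal E).\tag{3.13}$$

We measure the distance between the two solutions by
$$H=\sum_{i\in\mathcal I}x_i\log U_i,\qquad J=\int_0^t\sum_{i\in\mathcal E}(\sqrt{z_i}-\sqrt{w_i})^2,\qquad M=H+J.$$
With $H_i=h(x_i|p_iw_i)$, we have
$$H=\sum_iH_i+p^T(z-w),\tag{3.14}$$
and every term on the right is nonnegative. Finally, put $D_i=\sum_jf_{ji}h(U_j|U_i)$ for $i\in\mathcal E$, and $D_i=0$ for $i\in\mathcal N$.

**Lemma 3.5.** *The function $H$ is continuous for $t>0$, and $M=O^*(t)$. In the sense of distributions,*
$$\dot H\le\sum_{i\in\mathcal I}(K_i-D_i),$$
*where*
$$K_i:=\dot y_i(U_i-1)-x_i\frac{\dot w_i}{w_i}=\dot r_i\Delta z_i-p_i\dot w_i-\frac{\dot w_i}{w_i}\Delta p_i\Delta z_i.$$

*Proof.* We have $H=F(x)-x^T\log w$. The function $F$ is continuous on the closed orthant. On the open orthant it is $C^1$, and its gradient is the logarithm of the maximizer [9, Lemmas 2 and 3].

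Let $z^\eta$ be the maximizer for $x^\eta=\max(x,\eta\mathbf 1)$. Almost everywhere,
$$\frac d{dt}F(x^\eta)=\sum_{x_i>\eta}\dot x_i\log z_i^\eta.$$
If $x_i>\eta$, Lemma 3.2 gives $|\sqrt{z_i/z_i^\eta}-1|\le2\sqrt{|\mathcal I|\eta/x_i}$. So $z_i\le Cz_i^\eta$, and $z_i^\eta\to z_i$ as $\eta\downarrow0$. For cells, $\dot x_i=a_i-z_i$ with $a_i\ge0$ bounded. The summands are therefore bounded above uniformly in $\eta$, and Fatou's lemma yields
$$\frac d{dt}F(x)\le\sum_{x_i>0}\dot x_i\log z_i.$$

Almost everywhere, $x_i=0$ implies $\dot x_i=0$. Thus $z_i=0$ implies that all flows into and out of cell $i$ vanish. Summing over edges, including those incident to $o$, gives
$$\sum_{x_i>0}\dot x_i\log U_i-\sum_i\dot y_i(U_i-1)=-\sum_{j,i}f_{ji}h(U_j|U_i)\le-\sum_iD_i.$$
This proves the differential inequality. The second expression for $K_i$ follows from $y=rw$ and $x=pz$.

Clearly $J=O(t)$. If $x_i(0)=0$, then $x_i\log U_i\le Ct\log(1/t)$. If $x_i(0)>0$, then $x_i\log U_i\le y_i(U_i-1)+Ct$. Since $r^T(z-w)\le0$,
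$$\sum_{x_i(0)>0}y_i(U_i-1)\le\sum_{x_i(0)=0}y_i\le Ct.$$
Hence $H=O^*(t)$. ∎

**Lemma 3.6.** *The following estimates hold.*

**(a)** *For all $i\in\mathcal I$, $\;|x_i-y_i|+w_i|\Delta p_i|\lesssim\sqrt{A_iM}+M$. For cells, $\int_0^t|\Delta z_i|$ obeys the same bound.*

**(b)** *If $i$ is slow and $M=o(A_i)$, then $x_i/y_i\to1$, $U_i\to1$ and $\hat z_i^2\lesssim H$.*

**(c)** *If $j$ is fast, then*
$$(\sqrt{z_j}-\sqrt{w_j})^2\lesssim\sum_{i:\,\alpha_i\le\alpha_j}D_i+\sum_{k\in\mathcal E\text{ slow}}(\sqrt{z_k}-\sqrt{w_k})^2.$$

*Proof.* (a) By (1.1), (3.13) and Cauchy–Schwarz, both $\int_0^t|\Delta z_i|$ and $\int_0^tR_{ji}|\Delta z_j|$ are $O(\sqrt{A_iJ}+J)$. Mass balance gives the same bound for $|x_i-y_i|$. By (1.1) and (3.14), $|p_iw_i-x_i|\le2\sqrt{x_iH}+H$. Now use $w_i\Delta p_i=(p_iw_i-x_i)+(x_i-y_i)$.

(b) Part (a) gives $x_i/y_i\to1$. The other claims follow from $H_i=x_i(\log U_i-1+1/U_i)\le H=o(x_i)$.

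(c) Call an edge $(k,i)$ *heavy* if $w_j\lesssim f_{ki}$. By regularity, every other edge has $f_{ki}=o(w_j)$. Some heavy path leads to $j$ from $o$ or from a slow cell. Otherwise, the set $Q$ consisting of $j$ and all cells with a heavy path to $j$ would be initially empty and have external reference inflow $o(w_j)$. This would contradict (3.5) for $(y,w)$.

Each edge $(k,i)$ of this path has $\alpha_i\le\alpha_j$ by (3.13), and $w_j(\sqrt{U_k}-\sqrt{U_i})^2\lesssim D_i$ by (1.1). If the path starts at a cell $k$, then $w_j\lesssim w_k$. The triangle inequality along the path proves (c). ∎

The coefficients in Lemma 3.5 can be of size $1/t$, so Gronwall's inequality alone does not give uniqueness. The next lemma shows that any power bound on $M$ improves itself.

**Lemma 3.7.** *If $M=O^*(t^\beta)$ for some $\beta\ge1$, then $M=O(t^{\beta+\varepsilon})$ for some $\varepsilon>0$.*

*Proof.* Write $\langle f\rangle(t)=\int_{t/2}^t|f(s)|\,ds/s$. Call $f$ *negligible* if $\langle f\rangle=O(t^{\beta+\varepsilon})$ for some $\varepsilon>0$. The symbol $\mathcal R$ denotes any negligible function. Put
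$$V=\{i\in\mathcal I:\alpha_i\le\beta\},\qquad\Lambda=\{i\text{ slow}:\alpha_i<\beta\},\qquad D_V=\sum_{i\in V}D_i.$$

**Step 1: preliminary bounds.** We claim that
$$\hat p_i=O^*(t^{\beta/2}),\qquad\langle\hat z_i\rangle=O^*(t^{\beta/2})\qquad(i\in V).\tag{3.15}$$
Lemma 3.6 gives the first bound. It also gives the second, except for slow $i$ with $\alpha_i=\beta$. For these, combine (3.4) with $\Delta p_i\Delta z_i\le x_i+y_i-y_iU_i$ to get
$$\sum_{\alpha_i\ge\beta}y_iU_i\le\sum_{\alpha_i\ge\beta}(x_i+y_i)+\sum_{\alpha_i<\beta}|\hat p_i\hat z_i|.$$
The right-hand side has average $O^*(t^\beta)$, which proves the claim. In particular, $t^\varepsilon\|\hat p_V\|\|\hat z_V\|$ is negligible for every $\varepsilon>0$, and $\langle U_j\rangle=O^*(1)$ for $j\in V$.

The indices outside $V$ are initially empty cells with $\alpha_i>\beta$. By (3.5), (3.13) and the bound on $\langle U_j\rangle$,
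$$m:=\sum_{i\notin V}(x_i+y_i)=O(t^{\beta+\varepsilon}),\qquad\int_0^t\sum_{i\notin V}(z_i+w_i+a_i)=O(t^{\beta+\varepsilon}).\tag{3.16}$$
For $i\notin V$, the inequality $U-U\log U\le1$ gives
$$K_i-D_i\le a_i\log^+U_i+w_i+Cx_i/t.$$
Since $\log^+U_i\lesssim\log(1/t)$, this bound is negligible after multiplication by $t$. Lemma 3.5 therefore yields
$$t(\dot H+D_V)\le t\sum_V\dot r_i\Delta z_i-t\sum_Vp_i\dot w_i-\sum_Vn_i\Delta p_i\Delta z_i+\mathcal R.\tag{3.17}$$

**Step 2: the first sum.** Let $\bar w$ and $\bar z$ be $w$ and $z$ with the entries outside $V$ set to zero. Put $s=\mathbf 1-B\bar w\ge0$ and $\sigma=\mathbf 1-B\bar z\ge0$. The entries of $s$ are regular, and $q^Ts=\sum_{i\notin V}y_i\le m$. By regularity of $q$,
$$t\sum_V\dot r_i\Delta z_i=t\dot q^T(s-\sigma)\le Cm+Ct^\varepsilon q^T\sigma.$$
From $p^T(z-\bar w)\ge0$ we get $\sum_Vp_i\Delta z_i\ge-m$. Hence
$$q^T\sigma=q^Ts-\sum_Vr_i\Delta z_i\le2m+\|\hat p_V\|\|\hat z_V\|.$$
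So the first sum in (3.17) is bounded above by a negligible function.

**Step 3: the other two sums.** We use a conformal decomposition, as in [13]. Prescribing the weak signs and the zero entries of $(g,Bg)$ defines a pointed polyhedral cone of vectors $g$. There are finitely many such cones, and we fix a finite set of generators for each. At each time we can then write $z-\bar w$ as a sum of boundedly many vectors $g$ with two properties:

- each entry of $(g,Bg)$ lies between $0$ and the corresponding entry of $(z-\bar w,B(z-\bar w))$;
- the nonzero entries of $(g,Bg)$ are comparable in absolute value, with constants depending only on $B$.

We have $(B(z-\bar w))_l\le s_l$, with equality when $\pi_l>0$. Therefore
$$\pi_l(Bg)_l\ge0,\qquad\sum_g\pi_l(Bg)_l=\pi_ls_l,\qquad r^Tg\le q^Ts\le m.$$
Since $0\le g_i\le z_i$ for $i\notin V$, it follows that
$$0\le p^Tg\le\sum_V\Delta p_ig_i+2m.\tag{3.18}$$

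For $i\in V$, define
$$c_i=\min\Big\{n_i+1-\alpha_i,\frac{\beta-\alpha_i}2\Big\},\qquad\mu_i=n_i+c_i=\min\Big\{2e_i+1,\ e_i+\frac\beta2\Big\}.$$
Then $c_i\ge0$, with strict inequality exactly on $\Lambda$. Moreover, $\mu_i$ is an increasing function of $e_i$ alone.

Let $\mu(g)$ be the largest $\mu_k$ with $k\in V$ and $g_k\ne0$, or $0$ if there is no such $k$. If $k$ attains this maximum and $\mu_i<\mu_k$, then $e_i<e_k$ and
$$|\Delta p_ig_i|\lesssim|\Delta p_i||\Delta z_k|=t^{e_k-e_i}|\hat p_i\hat z_k|,$$
which is negligible. Together with (3.18), this gives
$$-\sum_V\mu_i\Delta p_i\Delta z_i\le-\sum_g\mu(g)\,p^Tg+\mathcal R.$$

Write $s_l\asymp t^{N_l}$, omitting the indices with $s_l\equiv0$, which contribute nothing below. Since $-\sum_Vp_i\dot w_i=\pi^T\dot s$,
$$-t\sum_Vp_i\dot w_i-\sum_V\mu_i\Delta p_i\Delta z_i\le\sum_{g,l}\big(N_l-\mu(g)+o(1)\big)\pi_l(Bg)_l+\mathcal R.$$
The terms with $N_l\ge\beta+\mu(g)$ are negligible, for the following reasons.

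- If $\mu(g)>0$, then $N_l>\beta$ and $\pi_l(Bg)_l\lesssim t^{N_l}$.
- If $\mu(g)=0$ and the term is nonzero, then $\|g\|\lesssim s_l\lesssim t^\beta$. Every $i\in V$ with $g_i\ne0$ has $n_i=0$, so $|\Delta p_i|\le|\hat p_i|$. By (3.15) and (3.18), $\pi_l(Bg)_l\le p^Tg\le O^*(t^{3\beta/2})+2m$.

In the remaining terms, $N_l-\mu(g)$ takes finitely many values, all below $\beta$. So for some $\beta'\in(0,\beta)$,
$$t(\dot H+D_V)\le\beta'p^T(z-\bar w)+\sum_{i\in\Lambda}c_i\Delta p_i\Delta z_i+\mathcal R.\tag{3.19}$$

**Step 4: the indices in $\Lambda$.** For $i\in\Lambda$, put $X_i=x_i/y_i$ and $G_i=h(x_i|y_i)$. By Lemma 3.6(b),
$$G_i=(\tfrac12+o(1))y_i(X_i-1)^2,\qquad H_i=(\tfrac12+o(1))y_i(U_i-1)^2.$$
Consequently
$$\Delta p_i\Delta z_i=\frac{y_i(X_i-U_i)(U_i-1)}{U_i}\le\frac{y_i(X_i-1)(U_i-1)}{U_i}\le(1+o(1))(G_i+H_i).\tag{3.20}$$

For a cell $i\in\Lambda$, we have $\dot G_i=(a_i-z_i)\log X_i-\dot y_i(X_i-1)$. From $h(U_j|U_iX_i)\ge0$ we get $U_j\log X_i-h(U_j|U_i)\le U_i(X_i-1)$. Multiplying by $f_{ji}$ and summing over $j$ gives
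$$\dot G_i-D_i\le\dot y_i(U_i-1)(X_i-1)+z_i(X_i-1-\log X_i).$$
Since $t\dot y_i/y_i\to\alpha_i$ and $tz_i=o(y_i)$,
$$t(\dot G_i-D_i)\le(\alpha_i+o(1))(G_i+H_i).\tag{3.21}$$
This is trivially true for $i\in\mathcal N$.

Next,
$$\sum_VH_i+p^T(z-\bar w)=H+\sum_{i\notin V}x_i(1-\log U_i)\le H+\mathcal R,\tag{3.22}$$
by (3.16) and because $x_i\lesssim z_i\lesssim U_i$.

On $\Lambda$ we have $\alpha_i+c_i\le(\alpha_i+\beta)/2<\beta$. Put $L=H+\sum_\Lambda G_i$. Combining (3.19)–(3.22) gives
$$t\dot L\le\beta''L+\mathcal R\qquad\text{for some }\beta''<\beta.$$
By Lemma 3.6(a), $L=O^*(t^\beta)$, so $t^{-\beta''}L\to0$. Integrating from $0$ yields $H\le L=O(t^{\beta+\varepsilon})$.

**Step 5: the bound on $J$.** By (3.19), (3.20) and (3.22), $t(\dot H+D_V)\le CL+\mathcal R$. Hence $\int_0^tD_V=O(t^{\beta+\varepsilon})$.

Cells outside $V$ contribute $O(t^{\beta+\varepsilon})$ to $J$, by (3.16). For a slow cell $k\in V$,
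$$t(\sqrt{z_k}-\sqrt{w_k})^2\lesssim t^\varepsilon A_k(\sqrt{U_k}-1)^2.$$
This is negligible, by Lemma 3.6(b) if $\alpha_k<\beta$, and by $\langle U_k\rangle=O^*(1)$ if $\alpha_k=\beta$. Lemma 3.6(c) now bounds the contribution of the fast cells in $V$. Thus $J=O(t^{\beta+\varepsilon})$. ∎

### 3.3. Proof of Theorem 3.1

**(i)** For $x\in\mathbb R^{\mathcal E}$, let $\tilde Z(x)$ be the set of pairs $(z,\zeta)$ such that $\zeta\in Z([x]_+)$ and $0\le z\le\zeta$, with $z_i=\zeta_i$ if $x_i>0$ and $z_i=0$ if $x_i<0$. This map has nonempty convex values and a closed graph, and is locally bounded. Consider the inclusion
$$\dot x\in\{\lambda(t)-(I-R(t)^T)z:(z,\zeta)\in\tilde Z(x)\}.$$
Its right-hand side is measurable in $t$, upper semicontinuous in $x$ and locally bounded, with nonempty compact convex values. Such an inclusion has a solution, which continues as long as it stays bounded, and Filippov's selection lemma provides measurable $z$ and $\zeta$ [4, 7].

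Since $\dot x_i\ge0$ whenever $x_i<0$, the solution stays in $\mathcal X$. Since $\mathbf 1^T\dot x\le\mathbf 1^T\lambda$, it exists for all time.

**(ii)** Put $\delta=x-x'$, $u=z-z'$ and $g=\lambda-\lambda'+(R-R')^Tz'$, so that $\dot\delta=g+R^Tu-u$. Let $s_i=\operatorname{sign}\delta_i$ if $\delta_i\ne0$, and $s_i=\operatorname{sign}u_i$ otherwise. As $\dot\delta_i=0$ almost everywhere on $\{\delta_i=0\}$,
$$\frac d{dt}\|\delta\|_1=s^T\dot\delta\le\|g\|_1+\sum_i(|u_i|-s_iu_i).$$
The summand vanishes if $\delta_i=0$. If $\delta_i>0$, then $z_i=\zeta_i$ and $z_i'\le\zeta_i'$, so the summand is at most $2[\zeta_i'-\zeta_i]_+$. The case $\delta_i<0$ is symmetric. By (3.1), the sum is at most $4\ell\|\delta\|_1$, and Gronwall's inequality gives (3.2). When $R(t)$ is out-connected, (2.1) determines $z$ from $\dot x$.

**(iii)** By Lemma 3.5, the set of $\beta\ge1$ with $M=O^*(t^\beta)$ is nonempty. If its supremum were finite, it would belong to the set, contradicting Lemma 3.7. Hence $M=O(t^N)$ for every $N$.

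Let $D=\sum_iD_i$, $s=\mathbf 1-Bw$ and $\sigma=\mathbf 1-Bz$. For each $l$, either $q_l\equiv0$ or $s_l\equiv0$. By regularity and (3.4),
$$t(\dot r^T\Delta z-p^T\dot w)=t(\pi^T\dot s-\dot q^T\sigma)\le C(\pi^Ts+q^T\sigma)=C\,\Delta p^T\Delta z.$$
Lemma 3.5 then gives $t(\dot H+D)\le C\|\hat p\|\|\hat z\|$. Since $M=o(A_i)$ for all $i$, Lemma 3.6 and (1.1) give
$$\|\hat p\|\lesssim\sqrt M,\qquad\|\hat z\|\lesssim\sqrt H+\sqrt{t\dot J}+\frac{t\dot J}{\min_i\sqrt{A_i}},\qquad t\dot J\lesssim tD+H.$$
So for some $c>0$,
$$t(\dot H+2c\dot J)\le C\big(M+\sqrt{M\,t\dot J}\big)+o(1)\,t\dot J.$$
By Young's inequality, $Y=H+cJ$ satisfies $t\dot Y\le CY$ for small $t$. Thus $t^{-C}Y$ is nonnegative and nonincreasing, and it tends to $0$ as $t\downarrow0$. Hence $J=0$ near $0$, and $(x,z)=(y,w)$ there.

The reference solution depends only on the data and the initial state. Any two solutions therefore agree near $0$. If they agreed only up to a finite time $t_0$, the same argument started at $t_0$ would extend their agreement. ∎

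## 4. Conclusions

We have shown that GPA networks with arbitrary phases have unique solutions when the inflows and the out-connected routing are piecewise analytic, and that bounded measurable inflows can destroy uniqueness. Existence holds for every admissible controller. Under a one-sided Lipschitz condition, the state trajectory is also unique and robust for arbitrary measurable routing.

We do not know whether smooth data would suffice in Theorem 3.1(iii). Our proof also relies on the service region being a polytope, so the case of general convex regions remains open.

## References

1. M. Aschenbrenner, L. van den Dries and J. van der Hoeven, *The theory of maximal Hardy fields*, arXiv:2408.05232.
2. P. Ballard, *The dynamics of discrete mechanical systems with perfect unilateral constraints*, Arch. Ration. Mech. Anal. 154 (2000).
3. M. Bramson, *Convergence to equilibria for fluid models of head-of-the-line proportional processor sharing queueing networks*, Queueing Syst. 23 (1996).
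4. K. Deimling, *Multivalued Differential Equations*, de Gruyter, 1992.
5. G. Como, E. Lovisari and K. Savla, *Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing*, IEEE Trans. Control Netw. Syst. 2 (2015).
6. G. Como and G. Nilsson, *On the well-posedness of dynamical flow networks with feedback-controlled outflows*, arXiv:2001.06097.
7. A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
8. F. P. Kelly and R. J. Williams, *Fluid model for a network operating under a fair bandwidth-sharing policy*, Ann. Appl. Probab. 14 (2004), 1055–1083.
9. L. Massoulié, *Structural properties of proportional fairness: stability and insensitivity*, Ann. Appl. Probab. 17 (2007), 809–839.
10. G. Nilsson and G. Como, *Generalized proportional allocation policies for robust control of dynamical flow networks*, arXiv:1907.02045.
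11. S. Priess-Crampe and P. Ribenboim, *Fixed points, combs and generalized power series*, Abh. Math. Sem. Univ. Hamburg 63 (1993).
12. S. Ramasubramanian, *A subsidy-surplus model and the Skorokhod problem in an orthant*, Math. Oper. Res. 25 (2000).
13. R. T. Rockafellar, *The elementary vectors of a subspace of $\mathbb R^N$*, in Combinatorial Mathematics and Its Applications, Univ. North Carolina Press, 1969.
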